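\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\D{\mathbf{D}} \def\G{\mathbf{G}}
\def\H{\mathbf{H}} \def\I{\mathbf{I}} \def\K{\mathbf{K}} \def\M{\mathbf{M}}
\def\N{\mathbf{N}} \def\P{\mathbf{P}} \def\Q{\mathbf{Q}} \def\W{\mathbf{W}}
\def\x{\boldsymbol{x}} \def\y{\boldsymbol{y}} \def\one{\mathbf{1}}
\def\RR{\mathbb{R}} \def\CC{\mathbb{C}} \def\ZZ{\mathbb{Z}} \def\DD{\mathbb{D}}
\let\le\leqslant \let\ge\geqslant

\title{Diagonal Dominance Decides Convergence\\ for Regularization with Nonlocal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

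\begin{document}
\maketitle

\begin{abstract}
Plug-and-Play (\texttt{PnP}) and Regularization-by-Denoising (\texttt{RED}) are known to converge with the nonlocal means denoiser if the denoiser is symmetrized or the algorithm is rescaled. Whether the unmodified algorithms converge for deblurring has been an open problem. We settle it for forward operators $\A$ that consist of a blur and periodic sampling. \texttt{PnP-ISTA} converges for every nonlocal means denoiser exactly when $\A^\top\A$ is diagonally dominant. \texttt{PnP-FISTA} and \texttt{RED-APG} do so, over their usual parameter ranges, exactly when $\A^\top\A$ is diagonal. Divergence is also typical for large images. For a standard Gaussian blur, with weights computed from the noisy observation and with any patch size, window and bandwidth, the iterates diverge with probability tending to one as the image grows. An explicit example disproves a conjecture of Banerjee and Chaudhury.
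\end{abstract}

\section{Introduction}

\texttt{PnP} \cite{Sreehari,Venkat} and \texttt{RED} \cite{Reehorst,Romano} regularize an inverse problem by inserting a denoiser into an iterative solver. Nonlocal means (\texttt{NLM}) \cite{Buades} was among the first denoisers used in this way, and weighted averages with learned weights now compete with deep denoisers \cite{MSC}. Once its weights are computed from a guide image and frozen, \texttt{NLM} is a matrix $\W=\D^{-1}\K$, with $\K$ symmetric and $\D$ diagonal. For a linear inverse problem, the resulting iteration is affine.

Even so, it has not been known whether this iteration converges for deblurring. The obstacle is that $\W$ is not symmetric. Existing guarantees remove the obstacle by symmetrizing $\W$ or by multiplying the gradient by $\D^{-1}$, and both modifications change the reconstruction. The unmodified algorithms converge in experiments, which suggests that the modifications serve only the proofs. We show that they are needed, and we determine the forward operators for which they can be dropped.

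\subsection{PnP and RED}
We use the loss $f(\x)=\frac12\|\A\x-\boldsymbol b\|_2^2$. Put $\B=\A^\top\A$ and $\H=(\I+\tau\B)^{-1}$, so that $\H$ is the linear part of $\mathrm{prox}_{\tau f}$. All our algorithms have the form
\begin{equation}\label{iter}
\x_{k+1}=\P\big(\x_k+\alpha_k(\x_k-\x_{k-1})\big)+\boldsymbol q,\qquad \x_{-1}=\x_0,
\end{equation}
where $\boldsymbol q$ depends on the data and
\begin{subequations}\label{defP}
\begin{align}
\P&=\W(\I-\tau\B), && \tau=\gamma\in(0,2),\label{pnp}\\
\P&=\big(\theta\W+(1-\theta)\I\big)\H, && \tau=1/(\lambda L),\ \ \theta=1/L,\ \ \lambda>0,\ \ L\ge1,\label{red}\\
\P&=\I-\H+\W(2\H-\I), && \tau>0.\label{admm}
\end{align}
\end{subequations}
Without momentum ($\alpha_k=0$), these are \texttt{PnP-ISTA}, \texttt{RED-PG}, and \texttt{PnP-ADMM} in Douglas--Rachford form. By momentum we mean any sequence with $\alpha_k\ge0$ and $\alpha_k\to1$, such as that of Beck and Teboulle \cite{BT}. With momentum, \eqref{pnp} is \texttt{PnP-FISTA} and \eqref{red} is \texttt{RED-APG}. For \texttt{RED}, the state in \eqref{iter} is the input of the proximal step. We measure the strength of the regularization by $\kappa=1/\tau$ in \eqref{pnp} and \eqref{admm}, and by $\kappa=\lambda$ in \eqref{red}. Thus $\tau\le1/\kappa$ in all cases.

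We say that \eqref{iter} \emph{converges} if it converges linearly to a limit that does not depend on $\x_0$. It \emph{diverges} if there is $c>1$ such that $c^{-k}\x_k$ is unbounded for every $\x_0$ outside a proper affine subspace.

\subsection{Relation to prior work}
Sinha and Chaudhury \cite{SC} proved that \texttt{PnP-FISTA} and \texttt{RED-APG} converge for symmetric linear denoisers. They treated \texttt{NLM} through the scaled algorithms of \cite{GAC}. The corresponding results without momentum are in \cite{ACK,SKAC}. The unscaled \texttt{PnP-ISTA} is known to converge for inpainting \cite{ACK,GC}. For deblurring, \cite{SKAC} shows that contractivity in a natural norm can fail, and reports that neither a proof of convergence nor a counterexample is known.

The closest work is that of Banerjee and Chaudhury \cite{BC}. They proved that, for each fixed $\W$, the operators \eqref{pnp} and \eqref{admm} are stable when $\tau$ is below a threshold depending on $\W$. Their Conjecture~1.1 implies stability for deblurring for all $\tau\in(0,2)$. Small unstable examples appear in \cite{BC,GAC}, but these are not deblurring problems.

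We obtain three results. Theorem~\ref{thm:main} gives the exact criteria for convergence and, when \texttt{PnP-ISTA} can diverge, its worst-case spectral radius. Corollary~\ref{cor:gauss} shows that all five algorithms diverge with probability tending to one for the blur and guide used in the deblurring experiment of \cite{SC}, if plain \texttt{NLM} replaces the symmetrized denoiser used there. Proposition~\ref{prop:example} is a counterexample to the conjecture that can be checked by hand.

That momentum is sensitive to nonsymmetric perturbations is known; see \cite{Ochoa}. It is also well known that a rare local configuration contributes to the spectrum of an infinite random operator \cite{Davies}. For a finite nonsymmetric matrix, however, that argument gives only an approximate eigenvector, and there need not be an eigenvalue nearby \cite{TCE}. Theorem~\ref{thm:local} produces true eigenvalues. Its proof uses logarithms of determinants, a standard tool for nonsymmetric random matrices \cite{BordenaveChafai}.

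\subsection{Notations}
Images are defined on the periodic grid $(\ZZ/m\ZZ)^2$, with $m$ large enough that no window wraps onto itself. Distances between pixels are taken in the maximum norm, and $Q_\ell=\{-\ell,\dots,\ell\}^2$. We also use the same operators on $\ZZ^2$, where they act on $\ell^\infty(\ZZ^2)$. The symbol $\|\cdot\|$ denotes the maximum norm and its operator norm. We write $\sigma(\cdot)$ for the spectrum, $\rho(\cdot)$ for the spectral radius, and $\one$ for the constant image with value one.

\subsection{Organization}
Section~\ref{sec:back} describes the denoiser and the forward model. The general theorems are proved in Section~\ref{sec:analysis}, and the explicit example is in Section~\ref{sec:num}.

\section{Background}\label{sec:back}

An \texttt{NLM} denoiser is specified by a real-valued guide $g$, a patch radius $p\ge0$, a window radius $R\ge1$ and a bandwidth $h>0$. With the patches $\zeta_i=(g(i+u))_{u\in Q_p}$, it is
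\begin{equation}\label{nlm}
\W=\D^{-1}\K,\qquad \K_{ij}=e^{-\|\zeta_i-\zeta_j\|_2^2/h^2}\,\mathrm{hat}(i-j),\qquad \D=\mathrm{diag}(\K\one),
\end{equation}
where $\mathrm{hat}(u)=\prod_{l=1}^2(1-|u_l|/(R+1))_+$. The matrix $\K$ is positive semidefinite, and $\W$ is stochastic and irreducible with a positive diagonal \cite{SKAC,Sreehari}.

\begin{assumption}\label{ass:A}
The operator $\A$ is a convolution with a finitely supported kernel $a\ge0$, $\sum_u a(u)=1$, followed by restriction to a nonempty set of pixels that is invariant under shifts in $(d\ZZ)^2$. The side $m$ is a multiple of $d$.
\end{assumption}

This assumption is in force throughout. It covers deblurring, superresolution, and inpainting with a periodic mask. The matrix $\B$ is nonnegative and positive semidefinite, with $\|\B\|\le1$ and $\B\one\ne\mathbf 0$. Fix $r\ge1$ such that $\B_{ij}=0$ for $i-j\notin Q_r$. Define
\begin{equation}\label{delta}
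\delta=\max_i\Big(\sum_{j\ne i}\B_{ij}-\B_{ii}\Big),
\end{equation}
so that $\B$ is diagonally dominant exactly when $\delta\le0$. For deblurring, $\delta=1-2\|a\|_2^2$. In general, the sum of the bracket in \eqref{delta} over one period is $1-2\|a\|_2^2$ times the number of samples in that period. Hence $\delta>0$ whenever $\|a\|_2^2<1/2$, and in particular whenever all entries of $a$ are below $1/2$.

\begin{assumption}\label{ass:g}
For each $m$, the guide has independent pixel values. On every bounded interval, their densities are bounded above and below by positive constants that depend neither on the pixel nor on $m$.
\end{assumption}

A uniformly bounded image plus white Gaussian noise of fixed positive variance has this property. The observed image in deblurring is an example. The phrase \emph{with high probability} will mean with probability tending to one as $m\to\infty$, under Assumption~\ref{ass:g} and with all other parameters fixed.

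A \emph{pattern} is an array $t\in\RR^\Lambda$ on a finite set $\Lambda\subset\ZZ^2$. Its \emph{isolated denoiser} $\W_t$ is defined on $\ZZ^2$ by \eqref{nlm}, with the following convention: $\K_{ii}=1$ for all $i$, and $\K_{ij}=0$ for $i\ne j$ unless both $i+Q_p$ and $j+Q_p$ lie in $\Lambda$.

\section{Convergence Analysis}\label{sec:analysis}

Each operator in \eqref{defP} can be written as $\P(\W)=\G_0+\W\G_1$, where $\G_0$ and $\G_1$ are functions of $\B$. The plan is to find a pattern for which $\P(\W_t)$ is unstable, and to show that the instability survives when the pattern occurs in a noisy guide.

\subsection{Preliminaries}
For $z\in\CC$, let $\varrho(z)$ be the larger modulus of the two roots of
\begin{equation}\label{char}
w^2-2zw+z=0.
\end{equation}
This equation is used in \cite[Sec.~3]{SC} to show that \eqref{iter} converges with momentum if $\sigma(\P)\subset[0,1)$. We need a statement in the opposite direction.

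\begin{lemma}\label{lem:mom}
If $|z|>1$, then $\varrho(z)>1$. Every connected component of $\{\varrho>1\}\setminus\RR$ is unbounded. If $z\in\sigma(\P)$, then \eqref{iter} diverges without momentum when $|z|>1$, and with momentum when $\varrho(z)>1$.
\end{lemma}

\begin{proof}
The roots $w_\pm$ have product $z$, which gives the first claim. They have modulus $\sqrt z$ for $z\in[0,1]$, and they are real for all other real $z$. Hence $\{\varrho>1\}\setminus\RR$ is the image of $\{|w|>1\}\setminus\RR$ under $w\mapsto w^2/(2w-1)$. Each half of the latter set has a connected, unbounded image.

Let $\boldsymbol v^\top\P=z\boldsymbol v^\top$ with $\boldsymbol v\ne\mathbf0$. Take two runs for which $e_k=\boldsymbol v^\top(\x_k-\x_k')$ has $e_0\ne0$. For fixed $c$, the initial points with $c^{-k}\x_k$ bounded form an affine set. It therefore suffices to show that $e_k$ grows exponentially. Without momentum, $e_k=z^ke_0$.

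With momentum, the ratios $w_k=e_k/e_{k-1}$ satisfy $w_1=z$ and $w_{k+1}=z(1+\alpha_k-\alpha_k/w_k)$. Here $z\notin[0,1]$, and by conjugation we may assume that $\phi=\arg z\in[0,\pi]$. If $z>1$, induction gives $w_k\ge z$. If $z<0$, it gives $w_k\le z$. If $0<\phi<\pi$ and $\arg w_k\in[\phi,\pi)$, then $1+\alpha_k-\alpha_k/w_k$ is nonzero with argument in $[0,\pi-\phi)$, so $\arg w_{k+1}\in[\phi,\pi)$. Thus the ratios stay in a closed set $\Sigma$ that does not depend on $\{\alpha_k\}$, namely $[z,\infty)$, $(-\infty,z]$, or the sector $\phi\le\arg w\le\pi$. Since $w_+w_-=z$, at most one root lies in $\Sigma$.

The roots have different moduli, for otherwise $4z=(w_++w_-)^2/(w_+w_-)\in[0,4]$. Poincar\'e's theorem \cite[Ch.~8]{Elaydi} states that, if the coefficients of a linear recurrence converge and the limiting characteristic roots have distinct moduli, then the successive ratios of a nonvanishing solution converge to one of these roots. So $w_k$ converges to the root in $\Sigma$. This is the root of larger modulus, because the choice $\alpha_k\equiv1$ gives $e_k=e_0(w_+^k+w_-^k)/2$. Hence $|e_k|^{1/k}\to\varrho(z)$.
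\end{proof}

The next lemma follows the polynomial approximation argument of Demko, Moss and Smith \cite{DMS}.

\begin{lemma}\label{lem:res}
Let $s$ range over a compact subset of $\CC\setminus[-1,0]$, and let $\B_V$ range over all principal submatrices of $\B$, on $\ZZ^2$ or on a periodic grid. Then $(s\I+\B_V)^{-1}$ is uniformly bounded in $\|\cdot\|$. It is the uniform limit of polynomials in $\B_V$ whose coefficients depend only on $s$.
\end{lemma}

\begin{proof}
The Chebyshev expansion $(s+x)^{-1}=\sum_kc_k(s)T_k(2x-1)$ on $[0,1]$ has coefficients that decay geometrically, uniformly in $s$. The matrix $T_k(2\B_V-\I)$ has Euclidean operator norm at most one and at most $(2kr+1)^2$ nonzero entries per row. Hence $\|T_k(2\B_V-\I)\|\le(2kr+1)^2$, and the series converges as claimed.
\end{proof}

In particular, $\P(\I)$, which equals $\I-\tau\B$ or $\H$, has its spectrum in $[-1,1]$. Also, there is a constant $M_0$ such that $\|\P(\W)\|\le M_0$ for all stochastic $\W$ on all grids.

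\begin{lemma}\label{lem:log}
Let $\varphi_1=1,\varphi_2,\dots,\varphi_J$ be real-analytic functions of $(t,y)\in\RR^{n_1}\times\RR^{n_2}$, and let $U\subset\RR^{n_1}$ be a ball. Every nonempty open subset of $\RR^{n_2}$ contains a closed ball $Y$ such that, for some constant $C$,
\[
\iint_{U\times U}\big|\log|F(t)|-\log|F(t')|\big|\,dt\,dt'\le C
\]
whenever $y\in Y$ and $F\not\equiv0$ is a complex linear combination of the $\varphi_j(\cdot,y)$.
\end{lemma}

\begin{proof}
Choose a point of the open set at which the span of the $\varphi_j(\cdot,y)$ has maximal dimension, and select a basis among them there. Linear independence is an open condition, so the same functions form a basis for all $y$ in a small closed ball $Y$ about this point. After scaling, $F$ belongs to an analytic family $F(t;c,y)$, where the coefficient vector $c$ lies on the unit sphere and $y\in Y$. No member of the family vanishes identically in $t$.

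Fix a point $(t,c,y)$ with $t\in\overline U$. After a rotation of the $t$ coordinates, the Weierstrass preparation theorem writes $F$ near this point as a nonvanishing analytic function times a monic polynomial in $t_1$ with bounded roots. The integral of $|\log|t_1-w||$ over a bounded interval is bounded uniformly for bounded $w\in\CC$. Hence $\int|\log|F||\,dt$ is bounded locally, uniformly in $(c,y)$. Compactness completes the proof.
\end{proof}

We now show that \texttt{NLM} can imitate a strongly nonsymmetric projection. Fix a pixel $i_0$ and $\nu\in\{2,3\}$. Consider finitely many pixels in $i_0+(d\ZZ)^2$, called \emph{hubs}, at mutual distances greater than $2r$. They are divided into nonempty classes $c=1,\dots,\nu$, and $c^+$ denotes the cyclic successor of $c$. The other pixels within distance $r$ of a hub are its \emph{followers}. Let $S_c$ consist of the hubs of class $c$ and the followers of all hubs of the preceding class. Define
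\begin{equation}\label{W0}
(\W_0\x)_i=\begin{cases}\text{the mean of $\x$ over the hubs of class $c$},& i\in S_c,\\ \x_i,& i\notin S_1\cup\dots\cup S_\nu.\end{cases}
\end{equation}
Then $\W_0^2=\W_0$ and $\|\W_0\|=1$.

\begin{lemma}\label{lem:real}
Let $\eta>0$. For all sufficiently large $p$, all $R$ sufficiently large in terms of $p$, and all $h>0$, there are hubs and a pattern $t$ such that $\|\W_t-\W_0\|\le\eta$.
\end{lemma}

\begin{proof}
By scaling the pattern, we may assume $h=1$. Let $p>r$ and $M>0$. For $u\in Q_r$, call the four points $u+(\pm p,\pm p)$ the corners of $u$. All these points are distinct. If $u\ne0$, the number $j(u)$ of its corners outside $Q_p$ is positive. Let $E$ be the set of points of $Q_{p+r}\setminus Q_p$ that are not corners. For each class $c$ and each $\epsilon\in\{\pm1\}^E$, define a tile on $Q_{p+r}$ with the values
\begin{itemize}
\item $Mc$ at the corners of $0$;
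\item $4Mc^+/j(u)$ at those corners of $u\ne0$ that lie outside $Q_p$;
\item $\epsilon_v\sqrt{\log(4/3)}$ at $v\in E$, and zero at all remaining points.
\end{itemize}
There are $N=2^{|E|}$ tiles in each class. Place each tile once, centered in $i_0+(d\ZZ)^2$, so that no two touch. This is the pattern, and the centers are the hubs. A patch lies inside the pattern exactly when it belongs to a hub or a follower, so all other rows of $\W_t$ and $\W_0$ agree. As $R\to\infty$, the hat factor tends to one on the pattern. It therefore suffices to estimate the affinities $e^{-\|\zeta-\zeta'\|_2^2}$. Below, $C$ denotes constants depending only on $M$ and $r$.

All hubs of class $c$ have the same patch $\zeta^c$, which is $Mc$ at its four corners and zero elsewhere. Let $\zeta$ be the patch of a follower at offset $u$ from a hub of class $c$. Its four corner entries sum to $4Mc^+$. Hence, for every class $c'$,
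\begin{equation}\label{prefer}
\|\zeta^c-\zeta^{c'}\|_2^2=4M^2(c'-c)^2,\qquad
\|\zeta-\zeta^{c'}\|_2^2=\|\zeta-\zeta^{c^+}\|_2^2+4M^2(c'-c^+)^2.
\end{equation}
The number $n_u$ of entries of $\zeta$ that come from $E$ is at least $n_*=2p+1-4(2r+1)^2$. The affinity of $\zeta$ to any hub lies between $C^{-1}(3/4)^{n_u}$ and $C(3/4)^{n_u}$.

Next, average the affinity of $\zeta$ over the $N$ followers with a given offset $u'$ in the tiles of a given class. This average includes the self-affinity when $\zeta$ is one of them. Since all sign choices occur, it factors over the positions in the patch. At most $8(2r+1)^2$ positions involve a corner point, and each contributes at most one. Of the others, a position carrying a sign in both patches contributes $\frac12(1+(\frac34)^4)<\frac34\cdot\frac9{10}$, and a position carrying a sign in just one contributes $\frac34$. The average is therefore at most $C(3/4)^{n_u}(9/10)^{n_{u'}}$.

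It follows that, for a hub or a follower, the total affinity to all followers is at most $C(9/10)^{n_*}$ times the total affinity to the class of hubs prescribed by \eqref{W0}. By \eqref{prefer}, the corresponding ratio for the other hubs is at most $2e^{-4M^2}$. The prescribed hubs receive equal weights. Consequently,
\[
\limsup_{R\to\infty}\|\W_t-\W_0\|\le4e^{-4M^2}+2C(9/10)^{n_*}.
\]
Choose $M$, then $p$, and then $R$.
\end{proof}

\subsection{From a pattern to a noisy guide}
A large noisy guide contains an approximate copy of any pattern. We have no control over the resolvent of the rest of the image, which might cancel the eigenvalue created by the pattern. The following proof shows that such a cancellation can occur only for a vanishing fraction of the values of the pattern.

\begin{theorem}\label{thm:local}
Let $O\subset\CC\setminus[-1,1]$ be open, connected and unbounded. Suppose that $\sigma(\P(\W_{t^*}))$ meets $O$ for some pattern $t^*\in\RR^\Lambda$. Then, with high probability, $\P$ has an eigenvalue in $O$.
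\end{theorem}

\begin{proof}
Choose a bounded, connected, open set $\Omega$ with $\overline\Omega\subset O$ that contains a point of $\sigma(\P(\W_{t^*}))$ and a point of modulus greater than $M_0$.

\emph{Step 1: a reference guide.} Let $\W[g]$ be the denoiser of a guide $g$, and let $\W[g;t]$ be the denoiser after the values on $\Lambda$ are replaced by $t$. Only rows in the finite set $\Lambda_1=\Lambda+Q_{p+R}$ depend on $t$. Their entries are analytic functions of $t$ and of the values $y$ of $g$ on the ring $(\Lambda+Q_{2p+2R})\setminus\Lambda$. For $z\notin\sigma(\P(\W[g]))$, put
\begin{equation}\label{Delta}
\Delta_g(z;t)=\det\Big[\I-\big(\W[g;t]-\W[g]\big)\G_1\big(z\I-\P(\W[g])\big)^{-1}\Big]_{\Lambda_1\times\Lambda_1}.
\end{equation}
This function is holomorphic in $z$ and real-analytic in $t$. It vanishes exactly when $z\in\sigma(\P(\W[g;t]))$, and it equals one at $t=g|_\Lambda$.

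Take guides $g_T$ on $\ZZ^2$ whose values are at least $T$ and differ by at least $T$ at distinct pixels within distance $R$. As $T\to\infty$, we have $\W[g_T]\to\I$ and $\W[g_T;t^*]\to\W_{t^*}$ in norm. Thus $\Delta_{g_T}(\cdot\,;t^*)$ is eventually defined on $\overline\Omega$ and converges uniformly there. The limit has a zero in $\Omega$ and is nonzero for $|z|>M_0$. By Hurwitz's theorem, we can fix $g=g_T$ and a small ball $U$ about $t^*$ such that
\begin{equation}\label{zero}
\Delta_g(\cdot\,;t)\text{ is defined on $\overline\Omega$ and has a zero in $\Omega$, for every }t\in U.
\end{equation}
We can do so in such a way that \eqref{zero} persists under small changes of $y$. Apply Lemma~\ref{lem:log} to all products of at most one entry from each row of $\W[g;t]$ indexed by $\Lambda_1$. After a small change, we may assume that the ring values of $g$ are the center of the ball $Y$ given by that lemma.

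\emph{Step 2: conditioning.} Suppose that $\sigma(\P)\cap\Omega=\emptyset$ with probability at least $2\eta>0$ for infinitely many $m$. Fix a large integer $j$. Pack the grid with disjoint translates of $Q_j$ by vectors in $(d\ZZ)^2$. Call such a box good if, after translation, the guide lies in $U$ on $\Lambda$ and is within $1/j$ of $g$ on $Q_j\setminus\Lambda$. The boxes are good independently, with probabilities bounded below independently of $m$. Hence, for some $m_j>2j$, the probability that some box is good and $\sigma(\P)\cap\Omega=\emptyset$ is at least $\eta$.

Condition on which box is the first good one, and on all pixels outside its copy of $\Lambda$. The values on that copy then have a density on $U$ bounded by a constant $C_1$ independent of $j$. Translations in $(d\ZZ)^2$ preserve $\B$. We therefore obtain a guide $g_j$ on the grid of side $m_j$, equal to $g$ on $\Lambda$ and within $1/j$ of $g$ on $Q_j$, for which
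\[
E_j=\{t\in U:\ \sigma(\P(\W[g_j;t]))\cap\Omega=\emptyset\}
\]
has Lebesgue measure at least $\eta/C_1$.

\emph{Step 3: a bound that does not depend on the rest of the image.} Put
\[
\chi_j(z;t)=\det\big(z\I-\P(\W[g_j;t])\big),\qquad u_j(z;t,t')=\log|\chi_j(z;t)|-\log|\chi_j(z;t')|.
\]
A determinant is linear in each row. Hence $\chi_j(z;\cdot)$ is a linear combination of the products used in Step~1. For $z\in\Omega$, it is not identically zero, since $E_j\ne\emptyset$. For large $j$, the ring values of $g_j$ lie in $Y$, so Lemma~\ref{lem:log} gives
\[
\iint_{U\times U}\|u_j(\cdot\,;t,t')\|_{L^1(\Omega)}\,dt\,dt'\le C|\Omega|.
\]
By Markov's inequality, there is a constant $C_2$ such that the pairs $(t,t')\in E_j\times E_j$ with $\|u_j\|_{L^1(\Omega)}\le C_2$ have measure at least $\frac12(\eta/C_1)^2$. The set $Z\subset U\times U$ of pairs that have this property for infinitely many $j$ therefore has positive measure.

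\emph{Step 4: passage to the limit.} Fix $(t,t')\in Z$. Along a subsequence, the $u_j$ are harmonic on $\Omega$ and bounded in $L^1(\Omega)$. By the mean value property, they are locally bounded, so a further subsequence converges locally uniformly to a harmonic function $u$.

For $|z|>M_0$, we have
\[
\frac{\chi_j(z;t)}{\chi_j(z;g|_\Lambda)}=\Delta_{g_j}(z;t)\longrightarrow\Delta_g(z;t),
\]
and likewise for $t'$. To see this, truncate the Neumann series of the resolvent in \eqref{Delta}, and replace $\H$ by a polynomial using Lemma~\ref{lem:res}. The error can be made arbitrarily small, uniformly in $j$. What remains is a continuous function of finitely many guide values, and $g_j\to g$ pointwise.

It follows that $|\Delta_g(z;t)|^2=e^{2u(z)}|\Delta_g(z;t')|^2$ on a nonempty open subset of $\Omega$. Both sides are real-analytic, so this holds on all of $\Omega$. Thus $\Delta_g(\cdot\,;t)$ and $\Delta_g(\cdot\,;t')$ have the same zeros in $\Omega$.

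For each $t\in U$, choose a zero $z_t$ using \eqref{zero}. Every $t'$ with $(t,t')\in Z$ satisfies $\Delta_g(z_t;t')=0$. These $t'$ form a null set, because $\Delta_g(z_t;\cdot)$ is real-analytic on $\RR^\Lambda$ and takes the value one. By Fubini's theorem, $Z$ is null. This is a contradiction.
\end{proof}

\subsection{Exact criteria}
We can now prove the main result. In its statement, ``for large patches and windows'' means that we first fix the parameters of the algorithm, and then take any $p\ge p_0$, any $R\ge R_0(p)$ and any $h>0$.

\begin{theorem}\label{thm:main}
There is a constant $\kappa_0$, depending only on $\A$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\delta\le0$, then \texttt{PnP-ISTA} and \texttt{RED-PG} converge for every \texttt{NLM} denoiser. If $\B$ is diagonal, so do \texttt{PnP-FISTA} with $\gamma\le1$ and \texttt{RED-APG}.
\item[(b)] Let $\delta>0$, $\gamma\in(0,2)$ and $0<\varepsilon<\gamma\delta$. For large patches and windows, with high probability,
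\[
1+\gamma\delta-\varepsilon<\rho\big(\W(\I-\gamma\B)\big)\le1+\gamma\delta,
\]
and \texttt{PnP-ISTA} and \texttt{PnP-FISTA} diverge. The upper bound holds for every guide.
\item[(c)] If $\delta>0$ and $\kappa\ge\kappa_0$, then \texttt{RED-PG}, \texttt{RED-APG} and \texttt{PnP-ADMM} diverge with high probability, for large patches and windows.
\item[(d)] If $\B$ is not diagonal and $\kappa\ge\kappa_0$, then \texttt{PnP-FISTA} and \texttt{RED-APG} diverge with high probability, for large patches and windows.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\G=\I-\gamma\B$. Row $j$ of $\G$ has absolute sum at most $1+\gamma\delta$ if $\G_{jj}>0$, and at most $\gamma-1<1$ otherwise. Since $\|\W\|=1$, this proves the upper bound in (b).

\emph{Convergence.} Let $\delta\le0$, and suppose that $\W\G\x=z\x$ with $|z|\ge1$ and $\|\x\|=1$. Then $\y=\G\x$ has $\|\y\|\le1$. If $|\x_i|=1$, equality in the triangle inequality forces $\y_j=z\x_i$ whenever $\W_{ij}>0$. For these $j$ we have $|\y_j|=1$, which in turn forces $\G_{jj}>0$ and $\x_j=\y_j$. Taking $j=i$ gives $z=1$. By irreducibility, $\x=\y$ is constant. This contradicts $\B\one\ne\mathbf0$.

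For \eqref{red}, an eigenvalue with $|z|\ge1$ gives $z(\I+\tau\B)\y=(\theta\W+(1-\theta)\I)\y$ with $\|\y\|=1$. If $|\y_i|=1$, diagonal dominance shows that entry $i$ of the left side has modulus at least one. Hence $\y_j=\y_i$ whenever $\W_{ij}>0$, and $\y$ is constant. Then $z(\one+\tau\B\one)=\one$, which is impossible since $\B\one$ has a positive entry. Thus $\rho(\P)<1$ in both cases.

If $\B$ is diagonal, it commutes with $\D$. Then $\D^{1/2}\P\D^{-1/2}$ is a product of two positive semidefinite matrices, for \eqref{red} and for \eqref{pnp} with $\gamma\le1$. Hence $\sigma(\P)\subset[0,1)$, and convergence with momentum follows from \cite[Sec.~3]{SC}. This proves (a).

\emph{The model operator.} Put $\beta=\B_{i_0i_0}$ and $\beta'=\sum_{j\ne i_0}\B_{i_0j}$. For (b) and (c), let $i_0$ attain the maximum in \eqref{delta}, and take $\nu=2$. For (d), choose $i_0$ with $\beta'>0$, and take $\nu=3$. Define the $\nu\times\nu$ matrix $\M$ by $(\M x)_c=\beta x_c+\beta'x_{c^+}$. Then $s\I+\M$ is singular at
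\[
s_0=-\beta-\beta'e^{2\pi\mathrm i/\nu}.
\]
For $\nu=2$ we have $s_0=\delta$, and for $\nu=3$ the number $s_0$ is not real. Let $\DD$ be a closed disc about $s_0$, contained in $\{\mathrm{Re}\,s>0\}$ in the first case and disjoint from $\RR$ in the second. It contains no other point at which $s\I+\M$ is singular. Define
\[
\Q_0(s)=\W_0(s\I+\B)+\I-\W_0.
\]

The range of $\W_0$ consists of the images that are constant on each $S_c$. We describe such an image by these $\nu$ constants and by its values on the complement $V$ of $\bigcup_cS_c$. The followers of a hub of class $c$ lie in $S_{c^+}$. Hence $\W_0\B$ acts on this range as a block triangular operator with diagonal blocks $\M$ and $\B_V$. The equation $\Q_0(s)\x=\y$ is equivalent to
\[
(\I-\W_0)\x=(\I-\W_0)\y,\qquad (s\I+\W_0\B)\W_0\x=\W_0\y-\W_0\B(\I-\W_0)\y.
\]
By Lemma~\ref{lem:res}, $\Q_0(s_0)$ is not invertible, while $\|\Q_0(s)^{-1}\|\le C_0$ on $\partial\DD$. The constant $C_0$ does not depend on the number or the positions of the hubs.

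Any holomorphic family $\Q(s)$ with $\|\Q-\Q_0\|<1/(2C_0)$ on $\DD$ fails to be invertible somewhere in $\DD$. Otherwise, the bound $\|\Q^{-1}\|\le2C_0$ on $\partial\DD$ would extend to $s_0$ by the maximum principle, and $\Q_0(s_0)$ would be invertible.

\emph{The actual operators.} Let $z=1+\tau s$ with $s\in\DD$, so that $z\ne0$. Let $\W_t$ be given by Lemma~\ref{lem:real}. For \eqref{pnp}, put
\[
\Q(s)=\big(\tau^{-1}\W_0+z^{-1}(\I-\W_0)\big)\big(z\I-\P(\W_t)\big).
\]
With $\W_0$ in place of $\W_t$, this is exactly $\Q_0(s)$. For \eqref{red} and \eqref{admm}, put
\[
\Q(s)=\big(\W_0+\kappa^{-1}(\I-\W_0)\big)\,\tau^{-1}\big(z\I-\P(\W_t)\big)(\I+\tau\B).
\]
A direct computation gives
\[
\tau^{-1}\big(z\I-\P(\W)\big)(\I+\tau\B)=s(\I+\tau\B)+\kappa(\I-\W)+\begin{cases}\B&\text{for \eqref{red}},\\ \W\B&\text{for \eqref{admm}}.\end{cases}
\]
Since $\tau\le1/\kappa$, replacing $\W_t$ by $\W_0$ now yields $\Q_0(s)+O(1/\kappa)$, with a constant depending only on $\DD$. Choose $\kappa_0$ so that this error is below $1/(4C_0)$ for $\kappa\ge\kappa_0$.

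In all cases, taking $\eta$ small in Lemma~\ref{lem:real} gives $\|\Q-\Q_0\|<1/(2C_0)$. The factors multiplying $z\I-\P(\W_t)$ are invertible, so $\sigma(\P(\W_t))$ meets $1+\tau\DD$.

It remains to apply Theorem~\ref{thm:local} and Lemma~\ref{lem:mom}. For (b), take $\DD$ of radius less than $\varepsilon/\gamma$ and $O=\{|z|>1+\gamma\delta-\varepsilon\}$. For (c), take the radius $\delta/2$ and $O=\{|z|>1\}$. For (d), take the radius $\beta'/2$. The roots of \eqref{char} are $1\pm\sqrt{\tau s}+O(\tau)$, and $|\mathrm{Re}\sqrt s|$ is bounded below on $\DD$. After increasing $\kappa_0$, we therefore have $\varrho>1$ on $1+\tau\DD$. Let $O$ be the component of $\{\varrho>1\}\setminus\RR$ that contains this disc.
\end{proof}

\begin{corollary}\label{cor:iff}
For any fixed $\gamma\in(0,2)$, \texttt{PnP-ISTA} converges for all \texttt{NLM} denoisers and image sizes if and only if $\B$ is diagonally dominant. For deblurring, this means $\|a\|_2^2\ge1/2$. \texttt{PnP-FISTA} converges for all \texttt{NLM} denoisers, image sizes and $\gamma\in(0,1]$ if and only if $\B$ is diagonal. For deblurring, this means that $a$ is supported on one pixel. The same two criteria characterize the convergence of \texttt{RED-PG} and \texttt{RED-APG}, respectively, for all $\lambda$ and $L$.
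\end{corollary}

\subsection{Extension to arbitrary patches and windows}
The construction in Lemma~\ref{lem:real} needs very large windows. For blurs that strongly damp the highest frequencies, three linked pixels suffice. Let $\hat a$ be the frequency response of $a$, let $\langle\cdot\rangle$ denote the mean over $\omega\in[0,2\pi]^2$, and put
\[
\psi(\omega)=1-\cos(\omega_1+\omega_2),\qquad J(a)=\big\langle\psi\,(\tfrac18-\psi)\,|\hat a|^{-2}\big\rangle.
\]

\begin{theorem}\label{thm:three}
Consider deblurring with $\hat a$ nowhere zero and $\kappa J(a)\ge3$. For every $p\ge0$, $R\ge1$ and $h>0$, each of the five algorithms diverges with high probability.
\end{theorem}

\begin{proof}
Let $o=(1,1)$, $S=\{-o,0,o\}$ and $\Lambda=S+Q_p$. Since $\Lambda\subset Q_{p+1}\cap\{|i_1-i_2|\le2p\}$, only the pixels of $S$ have their patches inside $\Lambda$. Let the pattern be a linear ramp in $i_1$. The affinities are then
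\[
k_1=\K_{0,\pm o}=\mathrm{hat}(o)\,\vartheta,\qquad k_2=\K_{-o,o}=\mathrm{hat}(2o)\,\vartheta^4,
\]
and the slope can be chosen to give any $\vartheta\in(0,1]$. We have $\mathrm{hat}(o)\ge1/4$ and $\mathrm{hat}(2o)\le\mathrm{hat}(o)^2$. Hence we can arrange that $k_1=1/4$ and $k_2\le1/16$. The row sums $d_0=1+2k_1$ and $d_1=1+k_1+k_2$ satisfy
\[
\mu:=1-d_1/d_0\in[\tfrac18,\tfrac16],\qquad 2k_1/d_1\ge\tfrac8{21}.
\]

Let $\N$ and $\boldsymbol\Gamma(z)$ be the $S\times S$ blocks of $\I-\W_t$ and $\G_1(z\I-\P(\I))^{-1}$. The function $\Delta(z)=\det(\I+\N\boldsymbol\Gamma(z))$ is real and continuous on $[1,\infty)$, and it tends to one at infinity. As in \eqref{Delta}, its zeros in $(1,\infty)$ belong to $\sigma(\P(\W_t))$. By Theorem~\ref{thm:local} with $O=\{|z|>1\}$ and Lemma~\ref{lem:mom}, it suffices to prove that $\Delta(1)<0$.

The convolution $\G_1(\I-\P(\I))^{-1}$ has the symbol $\Gamma=\kappa|\hat a|^{-2}-\iota$, where $\iota=0$ for \eqref{red} and $\iota=1$ otherwise. Both $\N$ and $\boldsymbol\Gamma(1)$ commute with the reflection of $S$, so $\Delta(1)$ is the product of an odd factor and an even factor.

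The odd vector $(1,0,-1)$ is an eigenvector of $\N$ with eigenvalue $1-(1-k_2)/d_1\in(0,1)$. It is an eigenvector of $\boldsymbol\Gamma(1)$ with eigenvalue at least $-1$. So the odd factor is positive.

An even vector $(x_1,x_0,x_1)$ is mapped by $\N$ to $(x_1-x_0)(k_1/d_1,-2k_1/d_0,k_1/d_1)$. The last vector has the Fourier transform $(2k_1/d_1)(\mu-\psi)$, and the functional $x_1-x_0$ is represented by $-\psi$. The even factor is therefore
\[
1-\frac{2k_1}{d_1}\big\langle\psi(\mu-\psi)\Gamma\big\rangle.
\]
Since $\langle\psi(\mu-\psi)\rangle=\mu-3/2<0$ and $\mu\ge1/8$, the mean in this expression is at least $\kappa J(a)\ge3$. The even factor is thus at most $1-8/7<0$.
\end{proof}

\begin{corollary}\label{cor:gauss}
Consider deblurring with the normalized $25\times25$ Gaussian kernel of standard deviation $1.6$. Let the guide be the observation of a uniformly bounded image in white Gaussian noise, and let $p$, $R$ and $h$ be arbitrary. With high probability, \texttt{PnP-ISTA} and \texttt{PnP-FISTA} diverge for any fixed $\gamma\in(0,2)$. The same holds for \texttt{RED-PG}, \texttt{RED-APG} and \texttt{PnP-ADMM} whenever $\kappa\ge10^{-13}$.
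\end{corollary}

\begin{proof}
We show that $J(a)>10^{14}$. Write $\hat a(\omega)=\hat a_1(\omega_1)\hat a_1(\omega_2)$ and $\omega_l=\pi+\xi_l$ with $|\xi_l|\le\pi$. With $\phi=\xi_1+\xi_2$, we have $\phi^2/2-\phi^4/24\le\psi\le\phi^2/2$. Hence $\psi(\frac18-\psi)\ge\phi^2/16-0.26\,\phi^4$. In terms of the moments $m_k=\frac1{2\pi}\int_{-\pi}^\pi\xi^k\,\hat a_1(\pi+\xi)^{-2}d\xi$, which vanish for odd $k$, this gives
\begin{equation}\label{Jbound}
J(a)\ge2m_0m_2\Big[\frac1{16}-0.26\Big(\frac{m_4}{m_2}+\frac{3m_2}{m_0}\Big)\Big].
\end{equation}

Put $v=1.6^2$ and $X=\pi^2v=25.26\ldots$ By Poisson summation,
\[
\hat a_1(\pi+\xi)=e^{-v(\pi+\xi)^2/2}+e^{-v(\pi-\xi)^2/2}+\text{error}.
\]
The error is below $10^{-14}$, since the truncated tail $2\sum_{j\ge13}e^{-j^2/(2v)}/\sqrt{2\pi v}$ is below $3\cdot10^{-15}$ and the other Poisson terms sum to less than $10^{-21}$. The main term equals $2e^{-X/2-v\xi^2/2}\cosh(\pi v\xi)$ and exceeds $e^{-X/2}>3\cdot10^{-6}$. For even $k$, the substitution $x=\pi v\xi$ gives, with relative error below $10^{-7}$,
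\[
m_k\approx\frac{e^X}{4X}\,\frac{I_k}{(\pi v)^k},\qquad I_k=\int_0^Xx^ke^{x^2/X}\,\mathrm{sech}^2x\,dx.
\]

The integrals $\int_0^\infty x^k\,\mathrm{sech}^2x\,dx$ for $k=0,2,4,6$ are $1$, $\pi^2/12$, $7\pi^4/240$ and $31\pi^6/1344$. In particular, $I_0>0.99$ and $I_2>0.82$. By convexity, $e^{x^2/X}\le1+0.07x^2$ on $[0,5]$, and $x^2/X\le1.2x-5$ on $[5,X]$. Using $\mathrm{sech}^2x\le4e^{-2x}$ on the latter interval, we get
\[
I_4\le\frac{7\pi^4}{240}+0.07\cdot\frac{31\pi^6}{1344}+\frac{4e^{-5}\cdot24}{0.8^5}<6.4.
\]
The inequality $e^x\le1+xe^x$ then gives $I_2\le\pi^2/12+I_4/X<1.08$. Since $64<(\pi v)^2<65$, we have $m_4/m_2+3m_2/m_0<0.18$, so the bracket in \eqref{Jbound} exceeds $0.015$. Finally, $e^X/(4X)>9\cdot10^8$ gives $2m_0m_2>10^{16}$.
\end{proof}

\section{Numerical results}\label{sec:num}

Our last result shows that divergence can be fast on a small image with ordinary parameters. The numbers in this section come from a reduction to a $2\times2$ matrix and not from a simulation.

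Let $\A$ be the $3\times3$ uniform blur, and let $m\ge24$ be a multiple of $12$. Take $p=0$, $R=11$ and $h^2=400/\log2$. The guide has period $12$ in both directions. We split one period into
\[
V_1=\{0,3,6,9\}^2\setminus\{(0,0)\},\qquad V_2=\{(0,0),(1,0)\},
\]
and the set $V_3$ of the remaining pixels. These sets have $15$, $2$ and $127$ elements, and the guide takes the gray levels $200$, $240$ and $0$ on them.

\begin{proposition}\label{prop:example}
For this guide and every $\tau\in[10^{-6},2)$, the operators \eqref{pnp} and \eqref{admm} have a real eigenvalue greater than one. Hence \texttt{PnP-ISTA}, \texttt{PnP-FISTA} and \texttt{PnP-ADMM} diverge.
\end{proposition}

\begin{proof}
We restrict all operators to the invariant space of $12$-periodic images. The hat function sums to one over each residue class. So $\W\x$ is constant on each $V_c$ and depends only on the means of $\x$ over these sets.

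We have $\B_{ij}=(3-|u_1|)_+(3-|u_2|)_+/81$ with $u=i-j$. The sums of $\B$ over the blocks $V_c\times V_{c'}$ form the matrix
\[
\frac1{27}\begin{pmatrix}45&1&359\\1&10&43\\359&43&3027\end{pmatrix}.
\]
Dividing its rows by $15$, $2$ and $127$ gives the means of $\B\x$ for an image $\x$ that is constant on each $V_c$. The operator \eqref{pnp} multiplies constant images by $1-\tau$. We factor these out by subtracting the value on $V_3$.

The affinity between $V_1$ and $V_2$ is $1/16$. Their affinities to $V_3$ are at most $2^{-100}$, and we first set these to zero. On the quotient, \eqref{pnp} then acts as $\P'=\W'(\I-\tau\B')$, where
\[
\W'=\begin{pmatrix}120/121&1/121\\15/47&32/47\end{pmatrix},\qquad
\B'=\frac1{27}\begin{pmatrix}22/127&-518/1905\\-591/254&592/127\end{pmatrix}.
\]
Expanding the determinant, we find
\[
\det(\I-\P')=\frac\tau{27}\Big(-\frac{375}{30734}+\frac{3145}{722249}\,\tau\Big)<-10^{-4}\,\tau\qquad(0<\tau<2).
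\]
Restoring the omitted affinities changes this by less than $10^{-25}$. Hence $\det(\I-\W(\I-\tau\B))<0$ on the periodic images. For \eqref{admm}, we have $\I-\P=(\I-\W(\I-\tau\B))\H$, whose determinant has the same sign. In both cases, $\det(z\I-\P)$ is negative at $z=1$ and positive for large $z$. Lemma~\ref{lem:mom} completes the proof.
\end{proof}

Here $\W$ is primitive and stochastic, and $\B$ is positive semidefinite with $\B\one=\one$ and $\rho(\B)=1$. The hypotheses of \cite[Conjecture~1.1]{BC} therefore hold. The \texttt{ADMM} operator in that paper has the same spectrum as \eqref{admm}, so the conjecture fails for both of its operators.

Table~\ref{tab} lists the unstable eigenvalue $z$ of $\P'$ and the corresponding growth factor with momentum. An eigenvalue $1+\varepsilon$ gives a factor of about $1+\sqrt\varepsilon$. At $\gamma=0.9$, the unstable component of \texttt{PnP-FISTA} eventually grows tenfold about every $90$ iterations.

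\begin{table}[ht]
\centering
\caption{Asymptotic growth per iteration of the unstable component in Proposition~\ref{prop:example}.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|}\hline
$\gamma$&\texttt{PnP-ISTA}: $z$&\texttt{PnP-FISTA}: $\varrho(z)$\\\hline
0.1&1.000128&1.0115\\
0.5&1.000479&1.0224\\
0.9&1.000633&1.0258\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

A convergence guarantee for all \texttt{NLM} denoisers exists for \texttt{PnP-ISTA} and \texttt{RED-PG} exactly when $\A^\top\A$ is diagonally dominant, and for their accelerated versions exactly when it is diagonal. For ordinary blurs, the symmetrization or scaling used in \cite{SC} therefore cannot be dropped, even if one asks only for convergence with high probability on large noisy images.

These results are consistent with the convergence seen in experiments. Theorem~\ref{thm:local} gives no estimate of the required image size, the patterns it relies on are extremely rare, and the eigenvalue behind Corollary~\ref{cor:gauss} may exceed one by only a minute amount. It remains open how likely a visible instability is at practical image sizes. We also leave open whether diagonal dominance is sufficient for \texttt{PnP-ADMM}.

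\end{document}
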